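\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{What If Every Car Stays Exactly One Hour?\\ A $\frac1e$ Rule for First-Vacancy Parking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the $\frac12$ parking rule of Krapivsky and Redner depends on the distribution of the time that cars stay. Cars enter a one-dimensional lot as a Poisson process of rate $\lambda$, and drivers search from a fixed distance $\tau\lambda$ toward a target, with $0<\tau<1$. When every stay lasts one time unit and each driver takes the first vacancy found, we obtain the steady-state law of the whole pattern of vacancies for every $\lambda$. Read along the search route, it is a two-state Markov chain. As $\lambda\to\infty$, the probability of parking in the gap closest to the target without backtracking tends to $-(1-\tau)\ln(1-\tau)$. Its maximum is $1/e$, at $\tau=1-1/e$, and this is the only threshold from which a lone driver gains nothing, in the limit, by deviating. If all drivers instead roll to the near end of the gap they find, the limit is $\tau$. For every non-lattice distribution of stays with mean $1$, both conventions give $\tau(1-\tau)$, and the $\frac12$ rule holds.
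\end{abstract}

\section{Introduction and Model}

A driver who hunts for a parking space can see which spots are taken, but not how long their occupants will stay. The average stay clearly matters, since it sets the size of the crowd. In this work we ask whether anything else about the stays matters. We find that when all cars stay equally long, the vacancies bunch together, the lot can be solved exactly, and the best place to start looking changes.

Our starting point is the one-dimensional lot of Krapivsky and Redner~\cite{KR19,KR20}, in which stays are exponentially distributed. They considered drivers who ignore the outer part of the lot and then accept the first opening. The best common threshold lies halfway to the target, and it leads to the best spot with probability $\frac14$~\cite{KR20}. The rule was modeled on the secretary problem, where one skips a fraction $1/e$ of the candidates and succeeds with probability $1/e$~\cite{GM66}. We shall see that equal stays can bring back both of the secretary's constants.

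The spots are at $x=1,2,\ldots$ and the target is at $x=0$. Cars come from the right as a Poisson process of rate $\lambda$ and park instantly. Their stays are independent copies of a positive random variable $T$ with mean $1$. Stays are \emph{fixed} if $T=1$, and \emph{non-lattice} if $T$ is not concentrated on the multiples of a single number. The lot has been running forever. It is empty at arbitrarily early times, so its steady state is unique, and this is the state that an arriving driver finds. A \emph{gap} is a maximal string of adjacent vacancies, and the \emph{best gap} is the one closest to the target.

Fix $0<\tau<1$ and put $K=\lfloor\tau\lambda\rfloor$. The spots $1,\ldots,K$ form the \emph{active zone}. A driver inspects $K,K-1,\ldots,1$ in this order. If all are taken, the driver backtracks to the first vacancy beyond $K$. (In \cite{KR20} the threshold is defined as $\tau$ times the position of the farthest car, and this position is replaced by $\lambda$ in the calculations. We take the fixed threshold as the definition.) There are two ways to use a gap in the active zone. A \emph{stopping} driver takes the first vacancy encountered, while a \emph{rolling} driver continues to the end of that gap nearest the target. Both descriptions occur in \cite{KR20}, where the difference is immaterial because almost every gap in the active zone is a single spot.

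A driver \emph{wins} by parking in the best gap without backtracking. For a rolling driver this means getting the best spot. For either kind, it happens exactly when the vacancies of the active zone form one string. Let $W(\tau)$ be the probability of winning when all drivers behave alike. We shall prove that
\begin{equation}
\label{main}
\lim_{\lambda\to\infty}W(\tau)=
\begin{cases}
-(1-\tau)\ln(1-\tau) & \text{fixed stays, stopping drivers},\\
\tau & \text{fixed stays, rolling drivers},\\
\tau(1-\tau) & \text{non-lattice stays, either kind of driver}.
\end{cases}
\end{equation}
The first line gives the \textbf{$\mathbf{1/e}$ Rule}: skip the outer fraction $1/e$ of the lot, and win with probability $1/e$. In this setting the rule also enforces itself. When everyone follows it, no use of the visible spots gives a lone driver a better limiting chance.

Behind the $1/e$ rule is an exact solution, which is our main result. Give each spot its \emph{rank} in the search route $K,K-1,\ldots,1,K+1,K+2,\ldots$, so that a stopping driver takes the vacancy of lowest rank. Define
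\begin{equation}
\label{erlang}
H_k=\sum_{n=0}^k\frac{\lambda^n}{n!}\,,\qquad
E_k=\frac{\lambda^k}{k!\,H_k}\,,\qquad
F_k=1-E_k=\frac{H_{k-1}}{H_k}\,,
\end{equation}
with $H_{-1}=0$. Here $E_k$ is Erlang's loss probability. \emph{For fixed stays, stopping drivers and every $\lambda>0$, the states of ranks $1,2,3,\ldots$ at a given instant form a Markov chain. Rank $1$ is occupied with probability $E_1$, and}
\begin{equation}
\label{chain}
\begin{split}
\Prob(k+1\text{ occupied}\mid k\text{ vacant})&=E_{k+1}\,,\\
\Prob(k+1\text{ occupied}\mid k\text{ occupied})&=E_{k+1}/E_k\,.
\end{split}
\end{equation}

In queueing theory this lot is the infinite-server system with ranked servers, which has mostly been studied with exponential stays~\cite{Kosten,Newell,CKS,Aldous,EGP}. The number of cars in the first $k$ ranks obeys Erlang's formula whatever the distribution of stays~\cite{Sev,Takacs}, but this does not determine how the vacancies are arranged. For fixed stays, Burke~\cite{Burke} found the distribution of the number of cars beyond a given rank. Equation~\eqref{chain} gives the joint law of all ranks, and we know of no earlier result that does so. The law that emerges from it as $\lambda\to\infty$ has appeared before, in a zero-range process~\cite{ABGM} and in last-passage percolation~\cite{FS}. We return to this connection at the end.

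In Sect.~\ref{sec:exact} we derive \eqref{chain}. In Sect.~\ref{sec:gaps} we count gaps and obtain the $1/e$ rule, and in Sect.~\ref{sec:best} we compare the spot that a driver takes with the best one. Section~\ref{sec:selfish} treats a driver who departs from the common rule. The second and third lines of \eqref{main} are proved in Sects.~\ref{sec:roll} and~\ref{sec:random}, and Sect.~\ref{sec:disc} discusses related work and open questions.

\section{Exact Spatial Distribution of Vacancies}
\label{sec:exact}

In Sects.~\ref{sec:exact}--\ref{sec:selfish}, stays are fixed and drivers stop at the first vacancy. Let $V_k$ be the number of vacancies among the first $k$ ranks. We will deduce \eqref{chain} from the product formula
\begin{equation}
\label{product}
\Prob\big(V_{k_1}\ge1,\ V_{k_2}\ge2,\ \ldots,\ V_{k_m}\ge m\big)=F_{k_1}F_{k_2}\cdots F_{k_m}\,,
\qquad 1\le k_1<\cdots<k_m\,.
\end{equation}
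The idea is to send the cars through two lots in series. The states of these lots are independent, yet the state of the original lot can be rebuilt from them.

\paragraph{One finite lot.}
A \emph{$k$-lot} has room for $k\ge0$ cars. An arriving car stays for one time unit if there is room and is otherwise turned away. The \emph{state} of the lot is the set of remaining times of its cars. Any interval longer than $1$ without arrivals empties it. Thus a Poisson stream on the whole time axis determines the evolution of a $k$-lot uniquely. The first $k$ ranks of the ranked lot are a $k$-lot.

The \emph{exit stream} consists of all times at which cars leave, whether after a stay or on being turned away. Let $\mu_k$ be the distribution on states with density $\lambda^n/H_k$ on $\{0<y_1<\cdots<y_n<1\}$, for $0\le n\le k$. We need the following classical property~\cite{ST,Kelly}. \emph{The state of a $k$-lot at time $0$ has law $\mu_k$. The exit stream is Poisson of rate $\lambda$, and its part before time $0$ is independent of that state.}

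Here is a short proof. Start the lot with law $\mu_k$ and run it for a time $t$. The input, consisting of $n$ remaining times and $m$ arrival times, has density
\begin{equation}
\label{density}
\lambda^{n+m}e^{-\lambda t}/H_k\,.
\end{equation}
The output consists of the final remaining times and the exit times. Each car supplies one input coordinate and one output coordinate. On each of countably many pieces, the map from input to output permutes the coordinates and adds constants to them. This map is one-to-one off a null set, because the evolution can be traced backward. An exit belongs to a rejected car if the lot is full just after it, and otherwise to a car that arrived one unit earlier. The output therefore has density \eqref{density} on the range of the map, with $n$ and $m$ now counting final cars and exits. Since \eqref{density} integrates to $1$ over all such pairs, the range omits only a null set. Hence the final state has law $\mu_k$ and the exits form an independent Poisson process. Moving the starting time to $-\infty$ gives the claim.

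\paragraph{Two lots in series.}
Let $\alpha$ be a state of an $a$-lot with $v$ vacancies, and $\beta$ a state of a $b$-lot with $u$ vacancies, where $0\le a\le b$. Write a letter $\alpha$ for each spot of the first lot and a letter $\beta$ for each spot of the second, in the order
\begin{equation}
\label{word}
\underbrace{\beta\cdots\beta}_{u\text{ vacancies}}\quad
\big(\text{the cars of both lots, by increasing remaining time}\big)\quad
\underbrace{\alpha\cdots\alpha}_{v\text{ vacancies}}\,,
\end{equation}
and join the two ends to make a ring. One at a time, each letter $\alpha$ searches leftward around the ring and claims the first unclaimed $\beta$. The $b-a$ letters $\beta$ that are never claimed \emph{survive}.

As in hashing with linear probing~\cite{Knuth}, the survivors do not depend on the order of the searches. Indeed, consider two successive searchers. If their first unclaimed letters differ, each takes its own in either order. If these coincide, the two take that letter and the next unclaimed one in either order.

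Define the merged state $\alpha*\beta$ to consist of the cars of $\alpha$ and the surviving cars of $\beta$, with their remaining times. If $u'$ vacancies of $\beta$ survive, it has $(a-v)+(b-a-u')$ cars. It is therefore a state of a $b$-lot with $v+u'$ vacancies. For $b=a$ it is just $\alpha$.

Now feed the arriving cars to an $a$-lot $\alpha$, and feed the exit stream of $\alpha$ to a $b$-lot $\beta$. We claim that \emph{$\alpha*\beta$ is the state of the $b$-lot fed directly by the original arrivals.} Almost surely no two arrival times differ by an integer, so events involve one car at a time. Between events the ring does not change. There are four kinds of event.

\begin{enumerate}
\item \emph{A car ends its stay in $\beta$.} Its letter is next to the block of $u$ vacancies and joins that block. The ring is unchanged. The merged state loses this car if it contained it, and is otherwise unaffected.

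\item \emph{A car arrives and $v\ge1$.} The leftmost vacancy of $\alpha$ becomes a car with remaining time $1$. The ring is unchanged. The merged state had room, and it gains the new car.

\item \emph{A car arrives and $v=0$.} It passes straight to $\beta$. If $u=0$, nothing changes, and the merged state is full. If $u\ge1$, the first letter of \eqref{word} becomes a car and moves to the end, so the ring is again unchanged. Searchers enter the block of $u$ vacancies from the right. Its leftmost letter therefore survives exactly when $u'\ge1$. Thus the merged state gains the new car exactly when it has room.

\item \emph{A car ends its stay in $\alpha$.} Around the join the ring reads $\alpha^v\beta^u\alpha$, where the last letter is the departing car. If $u=0$, the second lot rejects the car and the ring is unchanged. If $u\ge1$, the change is
\[
\alpha^v\,\beta^{u-1}\,(\beta\alpha)\ \longrightarrow\ (\beta\alpha)\,\alpha^{v}\,\beta^{u-1}\,,
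\]
where the first $\beta$ on the right is the same car, now in the second lot. On each side let the bracketed $\alpha$ search first. It claims the bracketed $\beta$, and the remaining rings are identical. In both cases the surviving cars stay the same, and the merged state simply loses the departing car.
\end{enumerate}
So $\alpha*\beta$ follows the rules of a $b$-lot fed by the original arrivals, and the claim follows from uniqueness.

We can do this for all $b\ge a$ at once. Feed the exit stream of $\alpha$ to a second infinite ranked lot, and let $\beta_b$ be the state of its first $b$ ranks. At time $0$ this lot depends only on the earlier exits from $\alpha$, which are Poisson and independent of the state of $\alpha$. Consequently, for every $a\ge0$:
\begin{equation}
\label{rebuild}
\parbox{0.85\textwidth}{\emph{If $\alpha$ has law $\mu_a$ and $(\beta_b)$ is an independent copy of the steady-state ranked lot, then $(\alpha*\beta_b)_{b\ge a}$ has the same joint law as $(\beta_b)_{b\ge a}$.}}
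\end{equation}

\paragraph{Removing one vacancy.}
To prove \eqref{product}, use \eqref{rebuild} with $a=k_1$, and let $V_b$ count the vacancies of $\alpha*\beta_b$. The event $V_a\ge1$ says that $\alpha$ is not full, and has probability $F_a$. Condition on it, and let $\alpha^-$ be the same set of cars regarded as a state of an $(a-1)$-lot. Its law is $\mu_{a-1}$, and it is still independent of $(\beta_b)$. By \eqref{rebuild} with $a-1$ in place of $a$, the numbers of vacancies $V_b^-$ of the states $\alpha^-*\beta_b$ have the steady-state joint law.

The word \eqref{word} for $(\alpha,\beta_b)$ is the word for $(\alpha^-,\beta_b)$ with one more $\alpha$ at its right end. Let this letter search last. At that point $b-a+1$ letters are unclaimed, and it passes all the cars before it reaches any vacancy of $\beta_b$. If one of the unclaimed letters is a car, it claims a car, and $V_b=V_b^-+1$. Otherwise all of them are vacancies, and $V_b=V_b^-\ge b-a+1$. For $b=k_j$ we have $b-a+1\ge j$, so in both cases
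\[
V_{k_j}\ge j\quad\Longleftrightarrow\quad V^-_{k_j}\ge j-1\,.
\]
The left side of \eqref{product} therefore equals $F_{k_1}\,\Prob(V_{k_2}\ge1,\ldots,V_{k_m}\ge m-1)$. Induction on $m$ proves \eqref{product}.

\paragraph{The Markov chain.}
Let $R_1<R_2<\cdots$ be the ranks of the vacancies. Since $V_k\ge j$ means $R_j\le k$, equation \eqref{product} gives $\Prob(R_1\le k_1,\ldots,R_m\le k_m)$ for strictly increasing $k_j$. This determines the law of $(R_j)$. Indeed, arbitrary bounds $k_j$ can be replaced by the strictly increasing bounds $\min_{i\ge j}(k_i-i+j)$ without changing the event.

Now take independent integers $U_1,U_2,\ldots$ with $\Prob(U_j\le k)=F_k$, and consider the recursion
\begin{equation}
\label{rec}
R_0=0\,,\qquad R_j=\max(R_{j-1}+1,\,U_j)\,.
\end{equation}
For $1\le k_1<\cdots<k_m$, its solution satisfies $R_j\le k_j$ for all $j\le m$ exactly when $U_j\le k_j$ for all $j\le m$. This has probability $F_{k_1}\cdots F_{k_m}$. Thus \emph{the vacant ranks are distributed as the solution of \eqref{rec}, for every $\lambda$.}

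Finally, prescribe the pattern of ranks $1,\ldots,k$, and suppose that it has $j$ vacancies. If rank $k$ is vacant, this is a condition on $U_1,\ldots,U_j$ alone. If rank $k$ is occupied, there is the further condition $U_{j+1}>k$. In both cases rank $k+1$ is occupied exactly when $U_{j+1}>k+1$. The conditional probabilities are $E_{k+1}$ and $E_{k+1}/E_k$, which proves \eqref{chain}.

\section{Number of Gaps in the Active Zone}
\label{sec:gaps}

The active zone consists of ranks $1,\ldots,K$. Summing over the first and last ranks $i$ and $j$ of a single string of vacancies, we obtain from \eqref{chain} the exact winning probability
\begin{equation}
\label{Wexact}
W=\sum_{i=1}^K(E_{i-1}-E_i)\Bigg[\frac{H_i}{H_K}+E_K\sum_{j=i}^{K-1}\frac{H_i}{H_j}\Bigg]\,.
\end{equation}
The limit $\lambda\to\infty$ is easier to read from \eqref{rec}. If $k/\lambda\to p<1$, dominated convergence gives
\begin{equation}
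\label{Elimit}
\frac1{E_k}=\sum_{i=0}^k\frac{k(k-1)\cdots(k-i+1)}{\lambda^i}\ \longrightarrow\ \frac1{1-p}\,,
\qquad\text{so that}\qquad F_k\to p\,.
\end{equation}
Take independent uniform variables $u_1,u_2,\ldots$ on $(0,1)$ and set $U_j=\min\{k:F_k\ge u_j\}$. Then $U_j/\lambda\to u_j$, and
\begin{equation}
\label{records}
R_j/\lambda\ \longrightarrow\ \max(u_1,\ldots,u_j)\,.
\end{equation}
Call $u_j$ a \emph{record} if it exceeds all earlier terms. Almost surely, for each fixed $j$ and all large $\lambda$, the difference $R_j-R_{j-1}$ is of order $\lambda$ if $u_j$ is a record, and is exactly $1$ if it is not.

No record equals a prescribed number. Hence a prescribed rank $k$ with $k/\lambda\to p<1$ is occupied with probability tending to $1$. This applies to ranks $1$, $K$ and $K+1$, the only places where adjacency of ranks differs from adjacency of spots. In the limit, then, \emph{gaps correspond to records}, and the length of a gap is the waiting time until the next record.

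The law of records is classical~\cite{Resnick}. The variables $-\ln(1-u_j)$ are exponential, so by lack of memory their record values form a Poisson process of unit rate. The records of the $u_j$ are thus Poisson with intensity $dp/(1-p)$. Given their values, the waiting times are independent and geometric with means $1/(1-p)$. The scaled position $X=x/\lambda$ equals $\tau-p$ in the active zone and $p$ beyond it. Therefore, on any region $X\le c<1$, the gaps converge in distribution to a Poisson process of density
\begin{equation}
\label{g}
g(X)=
\begin{cases}
(1-\tau+X)^{-1} & 0<X<\tau\,,\\
(1-X)^{-1} & \tau<X<1\,,
\end{cases}
\end{equation}
and a gap at $X$ has a geometric length whose mean is also $g(X)$.

The density of vacancies in this limit is $g(X)^2$. This is the profile that was fitted to simulations with exponential stays in \cite{KR20}. The agreement is to be expected, because the average of each $V_k$ does not depend on the distribution of stays. With fixed stays, one factor of $g$ counts the gaps and the other is their length.

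The limiting number of gaps in $(0,X)$ is Poisson with mean
\begin{equation}
\label{Lambda}
\Lambda(X)=\int_0^X dY\,g(Y)=
\begin{cases}
\ln\dfrac{1-\tau+X}{1-\tau} & X\le\tau\,,\\[3mm]
-\ln(1-X) & X\ge\tau\,.
\end{cases}
\end{equation}
A driver wins when the active zone has exactly one gap, so
\begin{equation}
\label{Wlimit}
W(\tau)\ \longrightarrow\ \Lambda(\tau)\,e^{-\Lambda(\tau)}=-(1-\tau)\ln(1-\tau)\,.
\end{equation}
This is the first line of \eqref{main}. The maximum is $1/e$, and it is attained only when $\Lambda(\tau)=1$, that is, at $\tau_*=1-1/e$.

\section{Distance from the Best Parking Spot}
\label{sec:best}

How close does a stopping driver come to the very best spot? All distributions in this section are those of the limit $\lambda\to\infty$.

By \eqref{records}, the active zone has $n$ vacancies when $u_1,\ldots,u_n<\tau<u_{n+1}$. This has probability $(1-\tau)\tau^n$, as for exponential stays~\cite{KR20}. In particular, the chance that the first vacancy found in the active zone is itself the best spot is still $\tau(1-\tau)$. For $n\ge1$, the $n$ vacancies form one gap when $u_1$ is the largest of the first $n$ terms, which has conditional probability $1/n$. Hence
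\begin{equation}
\Prob(\text{win, and park $n-1$ spots from the best})=(1-\tau)\,\frac{\tau^n}{n}\,,\qquad n\ge1\,.
\end{equation}
At $\tau=\tau_*$ a winner is on average only $e-2\approx0.72$ spots from the best one. A driver who parks in any other gap misses it by a distance of order $\lambda$.

The scaled position $X_B$ of the best spot is the first point of the Poisson process \eqref{g}. Its density is
\begin{equation}
\label{B}
B(X)=g(X)\,e^{-\Lambda(X)}=
\begin{cases}
(1-\tau)/(1-\tau+X)^2 & 0<X<\tau\,,\\
1 & \tau<X<1\,.
\end{cases}
\end{equation}
The position $X$ that the driver actually takes corresponds to $u_1$ and is uniform on $(0,1)$. Consider the ratio $r=X/X_B$, which equals $1$ for a driver who backtracks. Given $X<\tau$, the gaps closer to the target are still Poisson with density $g$. For $s\ge1$ we thus have
\begin{equation}
\label{ratio}
\Prob(r>s)=\int_0^\tau dX\,\big[1-e^{-\Lambda(X/s)}\big]
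=\tau-s(1-\tau)\ln\Big[1+\frac{\tau}{s(1-\tau)}\Big]\,.
\end{equation}
The density of $r$ decays as $\tau^2/[2(1-\tau)r^2]$. The counterparts of \eqref{B} and \eqref{ratio} for exponential stays were studied numerically in \cite{KR20}. Our formulas apply to fixed stays only.

\section{A Selfish Driver}
\label{sec:selfish}

Suppose that one driver enters a lot that has been filled by stopping drivers with threshold $\tau$, and is free to use any rule. On reaching a gap, this driver knows the state of every spot down to the occupied spot $x$ that closes the gap (we set $x=0$ if the gap touches the target). The driver then takes the gap or goes on, possibly with the help of independent coin tosses.

A personal threshold $\sigma\lambda$ wins with limiting probability $\Lambda(\sigma)e^{-\Lambda(\sigma)}$. This equals $1/e$ at the root of $\Lambda(\sigma)=1$, which is
\begin{equation}
\sigma_*=\min\big\{1-1/e,\ (e-1)(1-\tau)\big\}\,.
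\end{equation}
We now show that \emph{no rule wins with probability greater than $1/e+o(1)$.} The comparison is the usual one for best-choice problems~\cite{Bruss}, once we know that the visible spots reveal almost nothing about the hidden ones.

Fix $c$ with $\max(\tau,1-1/e)<c<1$. Take $x\le c\lambda$ and prescribe the pattern of the spots $x,x+1,\ldots$. Require that $x$ be occupied (or $x=0$) and, if $x\le K$, that $K+1$ be occupied. Then, uniformly in $x$ and in the pattern,
\begin{equation}
\label{ahead}
\parbox{0.85\textwidth}{\emph{the conditional law of the number of gaps closer than $x$ is within $o(1)$, in total variation, of the Poisson law with mean $\Lambda(x/\lambda)$.}}
\end{equation}
For $x=0$ there is nothing to prove. Otherwise the hidden spots form an interval of ranks. This interval is bounded by the rank of $x$ and, if $x\le K$, by rank $K+1$. By the Markov property, the conditioning reduces to these one or two spots being occupied. Along any sequence on which $x/\lambda$ converges, that event has probability tending to $1$, and \eqref{ahead} follows from Sect.~\ref{sec:gaps}. Passing to subsequences gives the uniformity. Below, patterns in which $K+1$ is vacant contribute only $o(1)$.

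Let $x_*=\lceil\sigma_*\lambda\rceil$. Call a gap \emph{early} if its closing spot satisfies $x\ge x_*$, and \emph{late} otherwise. By \eqref{ahead}, an early gap with $x\le c\lambda$ is the best with conditional probability at most $1/e+o(1)$. For $x>K$ this conditional probability is exactly $E_x/\rho_x$, where $\rho_x$ is the probability that $x$ is occupied. Equation \eqref{chain} gives $\rho_{x+1}\ge\rho_xE_{x+1}/E_x$, so $E_x/\rho_x$ does not increase with $x$. The bound therefore holds for $x>c\lambda$ too. If $D_0$ is the event that the driver passes all early gaps, then
\begin{equation}
\label{early}
\Prob(\text{win at an early gap})\le\frac{1-\Prob(D_0)}{e}+o(1)\,.
\end{equation}

Let $J$ be the number of late gaps. Let $D_i$ be the event that $J\ge i$ and the driver passes all early gaps and the first $i$ late ones. Then
\begin{align}
\Prob(\text{win at a late gap})
&=\sum_{i\ge1}\big[\Prob(D_{i-1},J=i)-\Prob(D_i,J=i)\big]\nonumber\\
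&=\Prob(D_0,J=1)+\sum_{i\ge1}\big[\Prob(D_i,J=i+1)-\Prob(D_i,J=i)\big]\,.
\label{late}
\end{align}
The event $D_0$ is decided by the coins and the spots from $x_*$ outward, and $x_*$ is occupied with probability tending to $1$. By \eqref{ahead}, the first term is $\Prob(D_0)/e+o(1)$. Similarly, $D_i$ is decided by what the driver knows at the $i$th late gap. Given this, $J-i$ is nearly Poisson with some mean $y\le1$. Since $ye^{-y}\le e^{-y}$, each bracket in \eqref{late} is at most $o(1)$. The brackets with $i\ge m$ sum to at most $\Prob(J>m)$, whose limit tends to $0$ as $m\to\infty$. So \eqref{late} is at most $\Prob(D_0)/e+o(1)$, and adding \eqref{early} proves the claim.

The best limiting chance for a lone driver is thus $1/e$, whatever the common threshold. By \eqref{Wlimit}, conforming achieves it only when $\tau=1-1/e$. The threshold that is best for the population is also the only one that nobody gains by abandoning.

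\section{Rolling to the End of the Gap}
\label{sec:roll}

We keep the stays fixed, but now let every driver roll. The spots no longer have a fixed order of preference, and \eqref{chain} does not apply. The active zone as a whole is still a $K$-lot, so it has room with probability $F_K$. A term-by-term comparison in \eqref{erlang} gives $F_k\le k/\lambda$. The number $V_K$ of vacancies in the zone therefore satisfies
\begin{equation}
\label{Vbound}
\Prob(V_K\ge j)=\frac{H_{K-j}}{H_K}\le\tau^j\quad(j\le K)\,,\qquad \langle V_K\rangle\le\frac{\tau}{1-\tau}\,,
\end{equation}
where angle brackets denote an average.

The zone now organizes itself. \emph{Listed from oldest to newest, its cars always occupy cyclically consecutive spots $i,i+1,\ldots,j$ modulo $K$.} We verify this from the last time the zone was empty. The first car rolls to spot $1$. A departure removes the oldest car, which preserves the property. When a car enters a zone that is neither empty nor full, there are three cases.
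\begin{itemize}
\item If $i\le j<K$, the first string of vacancies encountered is $j+1,\ldots,K$, and the car rolls to $j+1$.
\item If $j=K$, the only string is $1,\ldots,i-1$, and the car rolls to $1$.
\item If $j<i$, the only string is $j+1,\ldots,i-1$, and the car rolls to $j+1$.
\end{itemize}
In each case the property persists.

It follows that the zone has more than one string of vacancies only if spot $1$ is vacant. Moreover, each car that parks in the zone takes either spot $1$ or the spot just behind its predecessor. Thus spot $1$ is used between any two uses of another spot. Since every stay equals $1$, the probability that a spot is occupied equals its rate of use. Spot $1$ is therefore the least likely to be vacant, and it is vacant with probability at most $\langle V_K\rangle/K$. For $K\ge1$ we obtain
\begin{equation}
F_K-\frac{\tau}{(1-\tau)K}\ \le\ W\ \le\ F_K\,.
\end{equation}
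By \eqref{Elimit}, $W\to\tau$, which is the second line of \eqref{main}. Almost every driver who finds room in the active zone gets the very best spot.

\section{Random Stays}
\label{sec:random}

Finally, let $T$ be any non-lattice positive random variable with mean $1$, and let the drivers be of either kind. We show that \emph{the probability of two adjacent vacancies in the active zone tends to $0$.}

We use two standard theorems. The first is the general form of Erlang's formula~\cite{Sev,Takacs}. In the steady state the zone holds $n\le K$ cars with probability $\lambda^n/(n!H_K)$. Given $n$, their remaining times, listed in random order, are independent with density $\Prob(T>y)\le1$. In particular \eqref{Vbound} still holds. The second concerns the renewal measure $\nu(I)=\sum_{i\ge0}\Prob(T_1+\cdots+T_i\in I)$ of independent stays. For non-lattice $T$ with mean $1$, Blackwell's theorem states that $\nu[y,y+h]\to h$ as $y\to\infty$. Also $\nu[0,t]/t\to1$, and $\nu[y,y+h]\le\nu[0,h]$ for all $y$~\cite[Ch.~XI]{Feller}.

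\paragraph{Vacancies are filled quickly.}
Fix a large $M$ and put $\delta=M/\lambda$. If the zone is never full during $[0,\delta]$, the number of arrivals in this interval is at most $V_K$ plus the number of departures from the zone. The arrivals are Poisson with mean $M$. The departures of cars present at time $0$ are dominated by a binomial variable with parameters $K$ and $\delta$, whose mean and variance are at most $\tau M$. The mean number of cars that both arrive and end their stay in the interval is at most $M\,\Prob(T\le\delta)\to0$. By \eqref{Vbound} and Chebyshev's inequality, the zone fails to fill with probability at most $C/M+o(1)$, where $C$ depends only on $\tau$.

For $x<K$ and $t>1$, let $N_x$ count the pairs of parking times in $(0,t]$, one at $x$ and one at $x+1$, that differ by at most $\delta$. Consider the instants in $[0,t-1]$ at which both spots are vacant and both will be filled within time $\delta$. For $\delta\le1$, their total duration is at most $\delta N_x$. Stationarity then gives
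\begin{equation}
\label{adjacent}
\Prob(\text{two adjacent vacancies in the zone})\le\frac CM+o(1)+\frac{\delta}{t-1}\sum_{x<K}\langle N_x\rangle\,.
\end{equation}

\paragraph{Neighbors are rarely filled together.}
The choice of a spot does not depend on the car's own stay. We may therefore draw the stays of cars that park at $x$ after time $0$ from an independent list $T_{x,1},T_{x,2},\ldots$ attached to that spot. Let $y_x$ be the remaining time at $x$ at time $0$, with $y_x=0$ for a vacancy, and put
\[
s_{x,i}=y_x+T_{x,1}+\cdots+T_{x,i}\,,\qquad i\ge0\,.
\]
The $(i+1)$st parking time at $x$ is $s_{x,i}$ plus the time for which $x$ has been vacant since time $0$. Let $I_x$ be the total vacant time of $x$ in $[0,t]$. Fix $\eta>0$ and take $\lambda$ so large that $\delta\le\eta$.

If $I_x\le\eta$ and $I_{x+1}\le\eta$, then $N_x$ is at most
\[
N_x'=\#\big\{(i,j):\ s_{x,i}\le t,\ |s_{x,i}-s_{x+1,j}|\le2\eta\big\}\,.
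\]
Condition on the state at time $0$ and on the list at $x$. For a given $i$, the mean number of indices $j$ is $\nu[z-2\eta,z+2\eta]$, where $z=s_{x,i}-y_{x+1}$. By Blackwell's theorem this is at most $5\eta$ once $z$ exceeds some $z_0(\eta)>0$. It vanishes for $z<-2\eta$, and it never exceeds $\nu[0,4\eta]$. The mean number of $i$ with $-2\eta\le z\le z_0$ is at most $\nu[0,z_0+2\eta]$. Hence
\[
\langle N_x'\rangle\le5\eta\,\nu[0,t]+C_\eta\,,
\]
where $C_\eta$ does not depend on $x$, $t$ or $\lambda$.

In the remaining case we use $N_x\le Z_xZ_{x+1}$, where $Z_x$ counts the $i\ge0$ with $T_{x,1}+\cdots+T_{x,i}\le t$. These renewal counts are independent, and have a finite second moment that does not depend on $\lambda$. By Markov's inequality and \eqref{Vbound},
\[
\sum_{x\le K}\Prob(I_x>\eta)\le\frac{t\,\langle V_K\rangle}{\eta}=O(1)\,.
\]
By the Cauchy--Schwarz inequality, this case contributes $O(\sqrt\lambda)$ to $\sum_x\langle N_x\rangle$, which is negligible after multiplication by $\delta$.

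The upper limit of \eqref{adjacent} as $\lambda\to\infty$ is therefore at most
\[
\frac CM+\tau M\,\frac{5\eta\,\nu[0,t]+C_\eta}{t-1}\,.
\]
Letting $t\to\infty$, then $\eta\to0$, and then $M\to\infty$ proves the claim. Up to an event of vanishing probability, winning now means that the zone has exactly one vacancy. Thus
\begin{equation}
W=\Prob(V_K=1)+o(1)=\frac K\lambda\,E_K+o(1)\ \longrightarrow\ \tau(1-\tau)\,,
\end{equation}
which completes the proof of \eqref{main}.

\section{Discussion}
\label{sec:disc}

The number of vacancies in the active zone has the same law in all three cases of \eqref{main}. What changes is their arrangement. With non-lattice stays the vacancies are isolated. With fixed stays and rolling drivers they form a single gap. With fixed stays and stopping drivers they are grouped like the terms of a random sequence between successive records. The last case explains why the constants of the secretary problem appear, since there too one tries to stop at the last record.

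Krapivsky and Redner noticed that their threshold agrees with Bruss's prescription of summing the odds to one~\cite{Bruss}, although the vacancies in their lot are dependent. In our notation their condition is $\int_0^\tau dX\,g^2=1$, which gives $\tau=\frac12$. For fixed stays and stopping drivers, the gaps do become independent in the limit. Summing their odds gives $\int_0^\tau dX\,g=1$, that is, $\tau=1-1/e$.

The matching on a ring in Sect.~\ref{sec:exact} is borrowed from the theory of multispecies exclusion processes, where it is due to Angel~\cite{Angel} and to Ferrari and Martin~\cite{FM}. The version with many particles on a site is the combinatorial $R$ used by Kuniba, Maruyama and Okado~\cite{KMO}. Handing the unmatched points to the other line is the coupling behind the interchangeability of queues, as explained by Martin and Prabhakar~\cite{MP}. What we add is that this operation rebuilds a loss system with fixed stays from two such systems in series, and that removing one vacancy then yields \eqref{product}.

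Up to a change of variable, the Poisson process with geometric marks in Sect.~\ref{sec:gaps} is the law that Amir, Busani, Gon\c{c}alves and Martin found for one site of the multitype zero-range process on the infinite line~\cite[Theorem~3]{ABGM}. Fan and Sepp\"al\"ainen found a related law for Busemann functions~\cite{FS}. Our gaps play the role of the convoys of the exclusion speed process~\cite{AAV}, whose trace on a finite ring is an excess of consecutive labels at neighboring sites~\cite{AL}. Equation \eqref{chain} describes the lot before any limit is taken. It also shows that vacancies with the same scaled position are truly adjacent, which is what makes them a gap.

Several questions remain open. We have not treated a threshold that moves with the farthest car. Nor have we treated lattice stays that are not constant, such as a random whole number of hours. Finally, by Sect.~\ref{sec:random}, any non-lattice spread in the stays, however small, restores the $\frac12$ rule if it is held fixed while $\lambda\to\infty$. It would be interesting to find how quickly the spread must shrink with $\lambda$ for the $1/e$ rule to survive, and what lies between the two rules.

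\end{document}
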